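# Adaptive estimation of the dynamics of a recurrent, possibly nonstationary, stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Summary.** We estimate $b$ and $\sigma^2$ on a compact interval in the hidden model $X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}$, $Z_i=X_i+\varepsilon_i$. The density of $\varepsilon$ is known and square integrable, and its Fourier transform has no zero. The risk bounds of Comte, Lacour and Rozenholc (2010) require a stationary, rapidly mixing chain and depend on the smoothness of its stationary density. Given a known bound on the local size of the coefficients and on a moment of the data, we prove oracle inequalities whose bias involves only $b$ and $\sigma^2$. Stationarity and mixing are replaced by an occupation condition on the hidden path. Under conditions on the transition density and the invariant measure, the inequalities hold almost surely for Harris recurrent chains, including null recurrent ones. For supersmooth noise of exponent $\delta$ with four moments, and uniformly ergodic models where $b$ and $\sigma^2$ have Hölder orders $s$ and $r$, the minimax squared risks are of orders $(\ln n)^{-2s/\delta}$ and $(\ln n)^{-2\min(r,2s)/\delta}$. Our estimators attain them for all orders up to a chosen bound. For ordinary smooth noise satisfying a derivative condition, they are rate optimal for $b$, and for $\sigma^2$ when $r\le 2s$.

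KEYWORDS. Adaptive estimation; Deconvolution; Hidden Markov model; Minimax rate; Null recurrence; Variance function.

## 1. Introduction

In a discrete time stochastic volatility model, returns take the form $\exp(X_i/2)\eta_i$, where $(\eta_i)$ is i.i.d. and the log-volatility $(X_i)$ is an unobserved autoregression. Taking logarithms of squared returns and centering the noise gives

$$Z_i=X_i+\varepsilon_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1},\qquad i\ge0.\tag{1}$$

The problem is to recover $b$ and $\sigma^2$ on a compact interval $B$ from $Z_0,\dots,Z_{n+1}$.

Comte, Lacour and Rozenholc (2010), hereafter CLR, suppose that $(X_i)$ is stationary with density $f$. Their main result, Theorem 3.1 of CLR, is an oracle inequality for an estimator of $bf$. After division by an estimator of $f$, it bounds the risk for $b$ by a multiple of

$$\inf_m\{\|bf-(bf)_m\|^2+\mathrm{pen}(m)\}+\inf_m\{\|f-f_m\|^2+\mathrm{pen}(m)\}+1/n,$$

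where the index $m$ denotes a Fourier cut-off. It requires $\beta$-mixing at rate $k^{-1-\theta}$ with $\theta>14$, eight moments for $\xi$ and six for $\varepsilon$. For $\sigma^2$, CLR estimate $(b^2+\sigma^2)f$ under geometric mixing and with twice as many moments, divide, and subtract the square of the estimator of $b$.

We replace this scheme by oracle inequalities for $b$ and $\sigma^2$ themselves, with the following gains.

1. **The smoothness of $f$ plays no role**, whether the noise is ordinary smooth or supersmooth.
2. **Stationarity and mixing are replaced by an occupation condition.** We verify it for a class of Harris recurrent chains that contains the Gaussian random walk. In the stationary case, $\theta>2$ is enough for a bound in expectation. The conditions imposed on the noises are two moments for $b$ and four for $\sigma^2$.
3. **The smoothness of $b$ counts twice in the estimation of $\sigma^2$.** For Hölder orders $s$ and $r$, the effective order is $\min(r,2s)$, whereas the subtraction argument of CLR gives at best $\min(r,s)$. For Gaussian $\eta$ and $r\ge2s$, the bound $(\ln n)^{-2s}$ becomes $(\ln n)^{-4s}$.
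4. **The rates are minimax** over uniformly ergodic Hölder classes when the noise is supersmooth. For ordinary smooth noise with a derivative condition, this holds for $b$, and for $\sigma^2$ if $r\le2s$.

These results have limits. The procedure uses a known bound $L$, and the assumptions bear on a neighbourhood of $B$. Adaptation covers Hölder orders in $(0,d+1]$ and Sobolev orders in $(1/2,d+1]$, where the degree $d$ is arbitrary but fixed. Thus we do not recover the faster rates of CLR for analytic $f$ and $bf$. The minimax rate for $\sigma^2$ with ordinary smooth noise and $r>2s$ is left open.

Several ideas come from earlier work. Lacour (2008) removed the smoothness of $f$ from the estimation of a hidden transition density, for mixing chains and ordinary smooth noise; she points out that her method excludes supersmooth noise. Dedecker *et al.* (2014) treat (1) with a parametric $b$. Our estimator of $b$ at a fixed resolution is a truncated form of the local polynomial estimator that Delaigle *et al.* (2009) introduced for independent data. The selection rule is a weighted variant of that of Goldenshluger and Lepski (2011). For directly observed chains, Karlsen and Tjøstheim (2001) handle null recurrence, and Delattre and Gaïffas (2011) replace mixing by martingale arguments and occupation times.

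In regression without measurement error, the second order effect of the mean on residual-based variance estimators is classical (Hall and Carroll, 1989; Fan and Yao, 1998). Wang *et al.* (2008) obtain lower bounds by hiding a rough mean in the noise. For independent data with measurement errors, see Fan and Truong (1993) for the mean and Delaigle and Hall (2011) for the variance. To our knowledge, the oracle inequalities and minimax rates below are new for model (1).

Section 2 gives the setting. Sections 3 and 4 treat $b$ and $\sigma^2$, and Section 5 states the minimax rates. Sections 6 and 7 contain the proofs, and Section 8 the auxiliary tools.

## 2. General setting and assumptions

### 2.1. The principle

We use deconvolution to estimate integrals against the occupation measure of the hidden path, rather than against a stationary law. The errors are then martingales. A local least squares fit reproduces polynomials whatever this measure is, so the measure need not be smooth or close to a limit.

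A null recurrent chain spends most of its time far from $B$, and such dates should be discarded. We decide whether to keep date $i$ from $Z_{i-1}$, which leaves the law of $\varepsilon_i$ unchanged. Fix a Borel set $A$ and let $T_1,T_2,\dots$ be the successive indices $i\ge1$ with $Z_{i-1}\in A$, with $T_k=\infty$ if there are fewer than $k$. Put

$$\mu_N=\frac1N\sum_{k=1}^N\delta_{X_{T_k}},\qquad N_n=\#\{k:T_k\le n\}.$$

The estimators use the pairs $(Z_{T_k},Z_{T_k+1})$, $k\le N$. For $A=\mathbb R$ we have $T_k=k$ and $N_n=n$.

### 2.2. Notations and assumptions

We write $g^*(t)=\int e^{itx}g(x)dx$. The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(B)$ are $\|\cdot\|$ and $\|\cdot\|_B$. The interval $B$ has positive length, and $B_1=B+[-\rho,\rho]$ with $0<\rho\le1$. A constant $L\ge1$ is given.

- **A1** $X_0$, $(\xi_i)$ and $(\varepsilon_i)$ are independent. The $\xi_i$ are i.i.d. with mean 0 and variance 1. The $\varepsilon_i$ are i.i.d. with mean 0, variance $s_\varepsilon^2$ and known density $f_\varepsilon\in\mathbb L^2$, and $f_\varepsilon^*$ has no zero.
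- **A2** $|b|\le L$ on $B_1$.
- **A3** (for $\sigma^2$) $|\sigma|\le L$ on $B_1$, and $\mathbb E\xi_1^4+\mathbb E\varepsilon_1^4<\infty$.
- **A4** (for explicit rates) $|f_\varepsilon^*(t)|\asymp(1+|t|)^{-\gamma}e^{-\alpha|t|^\delta}$, with $\alpha>0$, $\delta\ge0$, and $\gamma>1/2$ if $\delta=0$.

The noise is ordinary smooth if $\delta=0$ and supersmooth otherwise. Gaussian $\eta$ gives $\delta=1$. Define

$$\Gamma(m)=\sup_{|t|\le m}|f_\varepsilon^*(t)|^{-2},\qquad \Psi(m)=\frac{(m\vee\ln^3N)\,\Gamma(m)}N,$$

and let $\mathcal M_N$ be the set of $m=2^j/\rho$, $j=0,1,\dots$, with $\Psi(m)\le1$. We take $N$ large enough for this set to be nonempty, and call its maximum $m_N$. Parseval's identity gives $2m/\Gamma(m)\le2\pi\|f_\varepsilon\|^2$, so that

$$\Gamma(m)\ge \frac m{\pi\|f_\varepsilon\|^2},\qquad m_N^2\le\pi\|f_\varepsilon\|^2N.\tag2$$

Fix a degree $d\ge0$. Put $h_N=1/((2d+1)m_N)$ and $V_l(x)=\mathbb E(b(x)+\sigma(x)\xi_1+\varepsilon_1)^{2l}$. For $l=1,2$ and $0<f_0\le f_1$, let $\Omega_{N,l}$ be the event on which $T_N<\infty$ and

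$$\int V_l\,d\mu_N\le L^{2l},\qquad f_0|I|\le\mu_N(I)\le f_1|I|\ \text{ for all intervals }I\subset B_1\text{ with }|I|\ge h_N.$$

The estimators do not use $f_0$ or $f_1$. Either of the following conditions makes this event likely.

- **M($l$)** $A=\mathbb R$. The chain is stationary, with a density bounded above and away from zero on $B_1$. Its mixing coefficients satisfy $\beta(k)=O(k^{-1-\theta})$ with $\theta>2$. Moreover $b(X_0),\sigma(X_0)\in\mathbb L^{6l}$ and $\mathbb EZ_1^{2l}<L^{2l}$.
- **R($l$)** The chain is Harris recurrent, with arbitrary initial law and $\sigma$-finite invariant measure $\nu$. This measure can be scaled so that $\nu_A(dx)=\mathbb P(x+\varepsilon_0\in A)\nu(dx)$ is a probability. There is a transition density $p(x,y)$, bounded on $\mathbb R\times B_1$ and bounded away from zero on $C_0\times B_1$ for some $C_0$ with $\nu_A(C_0)>0$. Moreover $\iint V_l(y)p(x,y)\,dy\,\nu_A(dx)<L^{2l}$.

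PROPOSITION 2.1. *Assume **A1**, and **A3** if $l=2$. For suitable $f_0,f_1$:*

*(i) under **M($l$)**, $\mathbb P(\Omega_{n,l}^c)=O(1/n)$;*

*(ii) under **R($l$)**, almost surely $N_n\to\infty$ and $\Omega_{N,l}$ holds for all large $N$.*

As an example, consider a Harris recurrent chain for which $\xi_1$ has a bounded, continuous, positive density, $\inf\sigma>0$, and $b,\sigma$ grow at most linearly. If the noises have $2l$ moments, then $\int V_l(y)p(x,y)dy\le C(1+x^{2l})$. Hence **R($l$)** holds for large $L$ when $\nu$ is a probability with $2l$ moments and $A=\mathbb R$. It also holds when $\nu$ has a bounded density and $A$ is a bounded interval of positive length. This second case includes the random walk, where $b(x)=x$, $\sigma$ is constant and $\nu$ is Lebesgue measure.

### 2.3. The approximation error

For $x\in B$ and $g$ bounded on $B_1$, let

$$\omega_m(g)(x)=\min_{\deg P\le d}\ \sup_{y\in B_1}\frac{|g(y)-P(y)|}{(1+m|y-x|)^{d+2}}.$$

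This quantity is nonincreasing in $m$ and at most $\sup_{B_1}|g|$. We write $C^s$ for the Hölder space, whose norm includes the supremum norm, and $H^s$ for the Sobolev space.

LEMMA 2.1. *If $g\in C^s(B_1)$ with $0<s\le d+1$, then $\sup_B\omega_m(g)=O(m^{-s})$. If $g$ agrees on $B_1$ with a continuous element of $H^s(\mathbb R)$, $1/2<s\le d+1$, then $\|\omega_m(g)\|_B=O(m^{-s})$.*

## 3. Estimation of $b$

### 3.1. The steps of the estimation

*First step: local moments.* Fix a Schwartz function $K\ge0$, positive on $[-1,1]$, with $K^*$ supported in $[-1,1]$. For instance, take the square of the inverse Fourier transform of a smooth, even, nonnegative bump on $[-1/2,1/2]$. For $0\le j\le3d$, set

$$K_{m,j}(y)=m(my)^jK(my),\qquad K^\sharp_{m,j}(z)=\frac1{2\pi}\int e^{-itz}\frac{K_{m,j}^*(t)}{f_\varepsilon^*(-t)}dt,$$

so that $\mathbb EK^\sharp_{m,j}(y+\varepsilon_0)=K_{m,j}(y)$. Let $Y_{0,k}=1$, $Y_{1,k}=Z_{T_k+1}$ and $Y_{2,k}=Z_{T_k+1}^2-s_\varepsilon^2$. With $\tau_m=\sqrt{m/\Psi(m)}$, define

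$$\hat M_{l,j}(x)=\frac1N\sum_{k=1}^NY_{l,k}\mathbf 1_{\{|Y_{l,k}|\le\tau_m\}}K^\sharp_{m,j}(Z_{T_k}-x).$$

We identify a polynomial $W(u)=\sum W_ju^j$ with its coefficient vector, of Euclidean norm $|W|$, and put $\hat M_l[W]=\sum W_j\hat M_{l,j}$. For $U=(1,u,\dots,u^d)^\top$, the vector $\hat M_l[WU]$ is defined coordinatewise.

*Second step: the local fit.* Let $\hat S=(\hat M_{0,i+j})_{0\le i,j\le d}$ and

$$\hat\lambda_m(x)=\min\{1,\ \lambda_{\min}(\hat S)_+,\ 1/|\hat M_0|\},\qquad |\hat M_0|^2=\sum_{j\le3d}\hat M_{0,j}^2.$$

Let $R$ be the largest norm of a polynomial of degree at most $d$ that is bounded by $(1+2^{d+2})L^2$ on $[-1,1]$. Let $\Pi$ be the projection onto the ball of radius $R$. We set

$$\hat P=\Pi\big(\hat S^{-1}\hat M_1[U]\big),\qquad \hat b_m(x)=\hat P(0),$$

with $\hat P=0$ if $\hat\lambda_m(x)=0$.

*Last step: selection.* For a family of estimators $(\hat g_m)$, choose $\hat m\in\mathcal M_N$ to minimize $\mathrm{Cr}(m)+\sqrt{\Psi(m)}$, where

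$$\mathrm{Cr}(m)=\max_{m'\in\mathcal M_N,\ m'\ge m}\Big(\|\hat\lambda_{m'}^4(\hat g_m-\hat g_{m'})\|_B-\kappa\sqrt{\Psi(m')}\Big)_+.\tag3$$

Taking $\hat g_m=\hat b_m$ gives $\tilde b_N=\hat b_{\hat m}$. The weights $\hat\lambda_{m'}^4$ allow $\kappa$ to be chosen without knowing $f_0$ and $f_1$.

### 3.2. Risk bounds for $\tilde b_N$

Put

$$\mathcal R_N=\min_{m\in\mathcal M_N}\big\{\|\omega_m(b)\|_B^2+m^{-2d-2}+\Psi(m)\big\}.$$

THEOREM 3.1. *Assume **A1**–**A2**, and let $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $d,K,L$. On $\Omega_{N,1}$, outside an event of probability at most $C/N^2$,*

$$\|\tilde b_N-b\|_B^2\le C\,\mathcal R_N.$$

*The constant $C$ depends only on $d,K,L,\kappa,B,\rho,f_0,f_1,\|f_\varepsilon\|$. Consequently:*

*(i) under **M(1)**, $\mathbb E\|\tilde b_n-b\|_B^2=O(\mathcal R_n)$;*

*(ii) under **R(1)**, almost surely $\|\tilde b_{N_n}-b\|_B^2\le C\mathcal R_{N_n}$ for all large $n$.*

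Under **A4**, define

$$\phi_N(s)=N^{-2s/(2s+2\gamma+1)}\ \text{ if }\delta=0,\qquad \phi_N(s)=(\ln N)^{-2s/\delta}\ \text{ if }\delta>0.$$

Then

$$\min_{m\in\mathcal M_N}\{m^{-2s}+\Psi(m)\}=O(\phi_N(s)).\tag4$$

Indeed, if $\delta=0$, take $m\asymp N^{1/(2s+2\gamma+1)}$. If $\delta>0$, take for $m$ a small multiple of $(\ln N)^{1/\delta}$, so that $\Psi(m)=O(N^{-1/2})$. Thus $\mathcal R_N=O(\phi_N(s))$ whenever $b$ satisfies either hypothesis of Lemma 2.1.

This contains the Sobolev rates of CLR for orders in $(1/2,d+1]$. If $f$ and $bf$ lie in $H^s$ and $\inf_Bf>0$, then for small $\rho$ their quotient agrees on $B_1$ with an element of $H^s$. In Theorem 3.1, however, $f$ may be discontinuous or may not exist.

## 4. Estimation of $\sigma^2$

### 4.1. Steps of the estimation

The residuals are not observed, but the local moments of their squares can be estimated. With $\hat P$ computed at the same $m$ and $x$, put

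$$G=\hat M_2[U]-2\hat M_1[\hat PU]+\hat M_0[\hat P^2U],\qquad \hat Q=\Pi(\hat S^{-1}G),\qquad\hat\sigma_m^2(x)=\hat Q(0),$$

with $\hat Q=0$ if $\hat\lambda_m(x)=0$. Rule (3) applied to $\hat g_m=\hat\sigma_m^2$ gives the estimator $\tilde\sigma_N^2$.

### 4.2. Risk bounds for $\tilde\sigma^2_N$

Put

$$\mathcal R'_N=\min_{m\in\mathcal M_N}\big\{\|\omega_m(\sigma^2)\|_B^2+\|\omega_m(b)^2\|_B^2+m^{-2d-2}+\Psi(m)\big\}.$$

THEOREM 4.1. *Assume **A1**–**A3** and $\kappa\ge\kappa_0$. On $\Omega_{N,2}$, outside an event of probability at most $C/N^2$,*

$$\|\tilde\sigma_N^2-\sigma^2\|_B^2\le C\,\mathcal R_N',$$

*with $\kappa_0$ and $C$ as in Theorem 3.1. Under **M(2)**, $\mathbb E\|\tilde\sigma_n^2-\sigma^2\|_B^2=O(\mathcal R_n')$. Under **R(2)**, almost surely $\|\tilde\sigma_{N_n}^2-\sigma^2\|_B^2\le C\mathcal R'_{N_n}$ for all large $n$.*

Under **A4**, if $b\in C^s(B_1)$ and $\sigma^2\in C^r(B_1)$ with $r,s\le d+1$, Lemma 2.1 and (4) give

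$$\mathcal R_N'=O\big(\phi_N(r\wedge2s)\big).$$

For Sobolev orders $r,s\in(1/2,d+1]$, the inequality $\omega_m(b)^2\le L\omega_m(b)$ gives $O(\phi_N(r\wedge s))$.

## 5. Minimax rates

Let $\mathcal C(s,r,\Lambda)$ be the class of stationary models (1) satisfying **A1**, with the given $f_\varepsilon$, such that

$$\|b\|_{C^s(\mathbb R)}\le\Lambda,\quad\|\sigma^2\|_{C^r(\mathbb R)}\le\Lambda,\quad\mathbb E\xi_1^4\le\Lambda,\quad \Lambda^{-1}\le p\le\Lambda\ \text{ on }\mathbb R\times B_1.$$

As in CLR, the law of $\xi_1$ is unknown. The lower bound on $p$ is a Doeblin condition, so these chains are uniformly ergodic. Let $\mathcal E_n(b)$ and $\mathcal E_n(\sigma^2)$ be the minimax risks over this class for the loss $\|\cdot\|_B^2$, based on $Z_0,\dots,Z_{n+1}$.

THEOREM 5.1. *Assume **A4** and $\mathbb E\varepsilon_1^4<\infty$. Let $r,s>0$ and let $\Lambda$ be large enough.*

*(a) If $\delta>0$, then*

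$$\mathcal E_n(b)\asymp(\ln n)^{-2s/\delta},\qquad\mathcal E_n(\sigma^2)\asymp(\ln n)^{-2(r\wedge2s)/\delta}.$$

*(b) If $\delta=0$ and $|(f_\varepsilon^*)^{(j)}(t)|\le C(1+|t|)^{-\gamma}$ for $j\le3$, then*

$$\mathcal E_n(b)\asymp\phi_n(s),\qquad c\,\phi_n(r)\le\mathcal E_n(\sigma^2)\le C\phi_n(r\wedge2s).$$

*The upper bounds are attained by $\tilde b_n$ and $\tilde\sigma_n^2$ with $A=\mathbb R$, any $d$ such that $d+1\ge r\vee s$, and $L$ large enough in terms of $\Lambda$ and $f_\varepsilon$.*

The derivative condition in (b) holds, for example, for Laplace noise.

## 6. Proofs

In Sections 6.1–6.3, $c$ denotes constants depending only on $d,K,L$, while $C$ may depend on all the quantities listed in Theorem 3.1. Take $l_0=1$ for Theorem 3.1 and $l_0=2$ for Theorem 4.1, and write $\Omega=\Omega_{N,l_0}$. By Jensen's inequality, $\int V_l\,d\mu_N\le L^{2l}$ on $\Omega$ for all $l\le l_0$.

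With $g_0=1$, $g_1=b$ and $g_2=b^2+\sigma^2$, put

$$M_{l,j}(x)=\int g_l(y)K_{m,j}(y-x)\,\mu_N(dy),\qquad e_m(x)^2=\sum_{l\le l_0,\ j\le3d}(\hat M_{l,j}-M_{l,j})^2(x).$$

We define $M_l[\cdot]$ and $S$ from the $M_{l,j}$ as in Section 3.1.

### 6.1. The stochastic error

LEMMA 6.1. *On $\Omega$, outside an event of probability at most $C/N^2$, we have $\|e_m\|\le c\sqrt{\Psi(m)}$ for all $m\in\mathcal M_N$.*

**Proof.** Fix $m,l,j$. Write $Y_k=Y_{l,k}$, $\bar Y_k=Y_k\mathbf 1_{\{|Y_k|\le\tau_m\}}$, $\Gamma=\Gamma(m)$ and $\Psi=\Psi(m)$.

The $T_k$ are stopping times for $\mathcal F_i=\sigma(X_0,\xi_1,\dots,\xi_i,\varepsilon_0,\dots,\varepsilon_{i-1})$. Let $\mathbb E_k$ be the conditional expectation given $\mathcal F_{T_k}$. On $\{T_k<\infty\}$, the triple $(\varepsilon_{T_k},\xi_{T_k+1},\varepsilon_{T_k+1})$ is independent of $\mathcal F_{T_k}$ and has the law of $(\varepsilon_0,\xi_1,\varepsilon_1)$. Hence $Y_k$ and $Z_{T_k}$ are conditionally independent, $\mathbb E_kY_k=g_l(X_{T_k})$ and $\mathbb E_kY_k^2\le V_l(X_{T_k})$.

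Consider the $\mathbb L^2(\mathbb R)$-valued variables $\Xi_k=N^{-1}\bar Y_kK^\sharp_{m,j}(Z_{T_k}-\cdot)$. They satisfy

$$\mathbb E_k\Xi_k=N^{-1}(\mathbb E_k\bar Y_k)\,K_{m,j}(X_{T_k}-\cdot),\qquad|\mathbb E_k\bar Y_k-g_l(X_{T_k})|\le V_l(X_{T_k})/\tau_m.$$

Since $\|K_{m,j}\|\le c\sqrt m$, we get on $\Omega$

$$\Big\|\sum_{k\le N}\mathbb E_k\Xi_k-M_{l,j}\Big\|\le c\sqrt m/\tau_m=c\sqrt\Psi.$$

Let $D_k=\Xi_k-\mathbb E_k\Xi_k$ if $T_k<\infty$ and $\sum_{i\le k}V_l(X_{T_i})\le NL^{2l}$, and $D_k=0$ otherwise. This condition is $\mathcal F_{T_k}$-measurable and holds on $\Omega$ for all $k\le N$. As $T_{k+2}\ge T_k+2$, the variable $D_k$ is $\mathcal F_{T_{k+2}}$-measurable. The even terms and the odd terms therefore form two martingale difference sequences.

From $\|K^\sharp_{m,j}\|\le c\sqrt{m\Gamma}$ we obtain

$$\|D_k\|\le a:=c\tau_m\sqrt{m\Gamma}/N,\qquad\sum_k\mathbb E_k\|D_k\|^2\le H^2:=c\Psi.$$

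If $\|h\|=1$, the function $F=h*K^\sharp_{m,j}$ satisfies $\|F\|\le c\sqrt\Gamma$ and $\|F\|_\infty\le c\sqrt{m\Gamma}$. For every $y$,

$$\mathbb EF^2(y+\varepsilon_0)\le\|f_\varepsilon\|\,\|F\|\,\|F\|_\infty\le C\sqrt m\,\Gamma.$$

Hence $\mathbb E_k\langle h,D_k\rangle^2\le v_k$, where the $v_k$ are $\mathcal F_{T_k}$-measurable, do not depend on $h$, and satisfy $\sum_kv_k\le v:=C\sqrt m\,\Gamma/N$.

By (2), both $H^2/v$ and $H/a$ are at least

$$\frac{m\vee\ln^3N}{C\sqrt m}\ge\frac{\ln^{3/2}N}C.$$

For large $N$, Lemma 8.1 with $z=2H$ shows that each of the two sums has norm at most $2H$, except with probability $\exp(-\ln^{3/2}N/C)$. A union bound over the $O(\ln N)$ triples $(m,l,j)$ concludes. Bounded values of $N$ are absorbed in $C$. $\square$

### 6.2. The local fits

LEMMA 6.2. *On $\Omega$, for all $m\in\mathcal M_N$ and at each point of $B$,*

$$\hat\lambda_m^4|\hat b_m-b|\le C\{\omega_m(b)+m^{-d-1}\}+c\,e_m,\tag5$$

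*and, if $l_0=2$,*

$$\hat\lambda_m^4|\hat\sigma_m^2-\sigma^2|\le C\{\omega_m(\sigma^2)+\omega_m(b)^2+m^{-d-1}\}+c\,e_m.\tag6$$

*Moreover, there is $\lambda_0>0$, depending on the same quantities as $C$, such that $e_m(x)\le\lambda_0$ implies $\hat\lambda_m(x)\ge\lambda_0$.*

**Proof.** Fix $m$ and $x$, and write $u=m(y-x)$, $e=e_m(x)$, $\hat\lambda=\hat\lambda_m(x)$. Cut $B_1$ into intervals of length between $1/m$ and $2/m$. Each has $\mu_N$-mass at most $2f_1/m$. Outside $B_1$ we have $|u|\ge m\rho$. Since $K$ decreases rapidly and $g_2\le V_1$,

$$\begin{aligned}&\int_{B_1}mK(u)(1+|u|)^{3d+4}\,d\mu_N\le C,\\ &\int_{B_1^c}mK(u)(1+|u|)^{3d}(1+g_2)\,d\mu_N\le Cm^{-d-1}.\end{aligned}\tag7$$

*The weight.* By (7), $|M_0|\le C$. Consider the $d+1$ intervals on which $2i\le(2d+1)u\le2i+1$, for $0\le i\le d$. They lie in $B_1$, and each has mass at least $f_0/((2d+1)m)$. Given $W$ of degree at most $d$, choose in each interval a point minimizing $W^2$. In the variable $u$, these points are at least $1/(2d+1)$ apart. Lagrange interpolation bounds $|W|^2$ by $c$ times the sum of the minima. Therefore $W^\top SW=M_0[W^2]\ge f_0|W|^2/c$. The last assertion follows, because $\hat S-S$ and $\hat M_0-M_0$ have norms at most $ce$.

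*Proof of (5).* We may suppose $\hat\lambda>0$. Let $P(u)$ attain the minimum defining $\omega_m(b)(x)$. On $[-1,1]$ it is bounded by $(1+2^{d+2})L$, so $|P|\le R$. Put $\beta_1=\omega_m(b)(x)+m^{-d-1}$. For $\deg W\le2d$,

$$M_1[W]-M_0[PW]=\int mK(u)W(u)\{b(y)-P(u)\}\,d\mu_N.$$

By (7), this gives

$$|\hat M_1[W]-\hat M_0[PW]|\le|W|(C\beta_1+ce).\tag8$$

Let $\Delta=\hat P-P$. We have $\hat SP=\hat M_0[PU]$, and $\Pi$ is a contraction that fixes $P$. Hence

$$\hat\lambda|\Delta|\le C\beta_1+ce,\qquad|\Delta|\le2R.\tag9$$

Since $|P(0)-b(x)|\le\beta_1$ and $\hat\lambda\le1$, (5) follows.

*Proof of (6).* Let $Q(u)$ attain the minimum defining $\omega_m(\sigma^2)(x)$. Again $|Q|\le R$. Let $\beta_2$ be the term in braces in (6), so that $\beta_1^2\le2\beta_2$.

By (9), either $\hat\lambda|\Delta|\le2C\beta_1$ or $\hat\lambda|\Delta|\le2ce$. Using $\hat\lambda|\Delta|\le2R$ in the second case, we find that in both cases

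$$\hat\lambda^2|\Delta|^2\le C\beta_2+ce.\tag{10}$$

Now $G-\hat SQ=G_1+G_2+G_3$, where

$$\begin{aligned}G_1&=\hat M_2[U]-2\hat M_1[PU]+\hat M_0[(P^2-Q)U],\\ G_2&=-2\big(\hat M_1[\Delta U]-\hat M_0[P\Delta U]\big),\\ G_3&=\hat M_0[\Delta^2U].\end{aligned}$$

Up to an error $ce$, the term $G_1$ equals $\int mK(u)U\{(b-P)^2+\sigma^2-Q\}\,d\mu_N$. So (7) gives $|G_1|\le C\beta_2+ce$. By (8) and (10),

$$\hat\lambda|G_2|\le C\beta_1\hat\lambda|\Delta|+ce\le C\beta_1^2+\hat\lambda^2|\Delta|^2+ce\le C\beta_2+ce.$$

Finally, $\hat\lambda|\hat M_0|\le1$ gives $\hat\lambda^3|G_3|\le c\hat\lambda^2|\Delta|^2$. Altogether,

$$\hat\lambda^4|\hat Q-Q|\le\hat\lambda^3|G-\hat SQ|\le C\beta_2+ce.$$

As $|Q(0)-\sigma^2(x)|\le\beta_2$, this proves (6). $\square$

### 6.3. Proof of Theorems 3.1 and 4.1

Let $g$ be $b$ or $\sigma^2$. Let $b_m^\circ$ be the $\mathbb L^2(B)$ norm of the corresponding term in braces in (5) or (6). It is nonincreasing in $m$. On the event of Lemma 6.1,

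$$\|\hat\lambda_m^4(\hat g_m-g)\|_B\le Cb_m^\circ+\kappa_0\sqrt{\Psi(m)},\tag{11}$$

where $\kappa_0$ depends only on $d,K,L$.

The set $\{e_m>\lambda_0\}$ has Lebesgue measure at most $C\Psi(m)$. Hence every function $F$ bounded by $2R$ satisfies

$$\|F\|_B\le C\|\hat\lambda_m^4F\|_B+C\sqrt{\Psi(m)}.\tag{12}$$

Put $t_m=b_m^\circ+\sqrt{\Psi(m)}$. By (11) and (12), $\|\hat g_m-g\|_B\le Ct_m$ for every $m$.

Fix $m$. Applying (11) at each $m'\ge m$ gives $\mathrm{Cr}(m)\le\|\hat g_m-g\|_B+Cb_m^\circ\le Ct_m$. By the definition of $\hat m$,

$$\mathrm{Cr}(\hat m)+\sqrt{\Psi(\hat m)}\le Ct_m.$$

If $\hat m\ge m$, then $t_{\hat m}\le Ct_m$. If $\hat m<m$, then (12) and (3) give

$$\|\hat g_{\hat m}-\hat g_m\|_B\le C\big(\mathrm{Cr}(\hat m)+\sqrt{\Psi(m)}\big)\le Ct_m.$$

In both cases $\|\hat g_{\hat m}-g\|_B\le Ct_m$, which is the main inequality.

The bounds in expectation follow from Proposition 2.1(i), because the loss is bounded and $\Psi\ge1/N$. The almost sure bounds follow from Proposition 2.1(ii) and the Borel–Cantelli lemma applied in $N$. $\square$

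### 6.4. Proof of Proposition 2.1

From now on, $c$ and $C$ are positive constants that do not depend on $n,N,m$.

Divide $B_1$ into cells of a common length $\ell\in[h_N/8,h_N/4]$. By (2), $\ell\ge c/\sqrt N$. An interval $I\subset B_1$ with $|I|\ge h_N$ contains cells of total length at least $|I|/2$, and is covered by cells of total length at most $2|I|$. For the occupation condition, it is thus enough that each cell have mass in $[c\ell,C\ell]$.

*(i)* We have $\mathbb EV_l(X_0)<L^{2l}$, $\mathbb EV_l^3(X_0)<\infty$ and $\sum k^2\beta(k)<\infty$. By (15) and Chebyshev's inequality, the moment condition fails with probability $O(1/n)$.

Apply Berbee's coupling with blocks of length $q=\lfloor\sqrt n/\ln^2n\rfloor$. It fails with probability $O(n\beta(q)/q)$, which is $O(1/n)$ because $\theta>2$. The numbers of visits of the blocks to a given cell lie in $[0,q]$, and their variances sum to at most $Cqn\ell$. Apply (14) to the coupled even blocks and to the coupled odd blocks. For any fixed $\epsilon>0$, a deviation $\epsilon n\ell$ from the mean has probability at most $4e^{-cn\ell/q}\le4e^{-c\ln^2n}$. The mean is of exact order $n\ell$, and a union bound over the cells concludes.

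*(ii)* The chain $(X_{i-1},\varepsilon_{i-1},X_i)$ has invariant measure $\nu(dx)f_\varepsilon(e)p(x,y)\,de\,dy$. It is Harris recurrent. Indeed, a set of positive measure is entered in one step, with probability bounded below, from a set of states $x$ of positive $\nu$-measure. The latter set is visited infinitely often, and the conditional Borel–Cantelli lemma applies. Thus all the $T_k$ are finite. By the ratio limit theorem, almost surely,

$$\int V_l\,d\mu_N\to\iint V_l(y)p(x,y)\,dy\,\nu_A(dx)<L^{2l},\qquad\frac1N\sum_{k\le N}\mathbf 1_{C_0}(X_{T_k-1})\to\nu_A(C_0).$$

For large $N$ and every cell $I$, the sum $\sum_{k\le N}\int_Ip(X_{T_k-1},y)dy$ therefore lies in $[cN\ell,CN\ell]$.

The times $T_k-1$ are stopping times for the filtration generated by $(X_i,\varepsilon_i)$. So the variables $\mathbf 1_I(X_{T_k})-\int_Ip(X_{T_k-1},y)dy$ are martingale differences. They are bounded by 1 and have conditional variances at most $C\ell$. By (14), their sum exceeds $\epsilon N\ell$ in absolute value for some cell with probability at most

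$$C\sqrt Ne^{-c\sqrt N}.\tag{13}$$

This bound is summable in $N$. $\square$

### 6.5. Proof of Lemma 2.1

The Hölder case is Taylor's formula. For the Sobolev case, put $h^\flat(x)=\sup_y|h(y)|/(1+m|y-x|)$ for $h\in H^1$. With $w(y)=(1+m|y-x|)^{-2}$,

$$h^\flat(x)^2\le\int|(h^2w)'|\le\int(2|hh'|+2mh^2)\,w.$$

Integrating in $x$ gives $\|h^\flat\|^2\le8\cdot2^j\|h\|^2$ when $h^*$ is supported in $[-2^jm,2^jm]$, $j\ge0$.

Split the extension of $g$ as $\sum_{j\ge0}h_j$, where $h_0$ carries the frequencies $|t|\le m$ and $h_j$ those with $2^{j-1}m<|t|\le2^jm$. The series converges uniformly because $s>1/2$. Using the Taylor polynomial of $h_0$ at $x$,

$$\omega_m(g)\le m^{-d-1}\big(h_0^{(d+1)}\big)^\flat+\sum_{j\ge1}h_j^\flat.$$

We have $\|h_0^{(d+1)}\|\le Cm^{d+1-s}$ and $\|h_j\|\le C(2^jm)^{-s}$. The result follows from $\sum_j2^{j(1/2-s)}<\infty$. $\square$

## 7. Proof of Theorem 5.1

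### 7.1. Upper bounds

On $\mathcal C(s,r,\Lambda)$ the function $V_2$ is uniformly bounded, and $\int_Ip(x,y)dy\in[|I|/\Lambda,\Lambda|I|]$ for all $x$ and all intervals $I\subset B_1$. For suitable $L,f_0,f_1$, the quantity (13) thus bounds $\mathbb P(\Omega_{n,2}^c)$ uniformly over the class. The main inequalities of Theorems 3.1 and 4.1, with Taylor's formula and (4), give the upper bounds.

### 7.2. Lower bounds for supersmooth noise

Let $\xi_1$ have an even, positive Schwartz density with variance 1, whose Fourier transform is supported in some interval $[-a,a]$. To obtain one, convolve an even kernel $K$ as in Section 3.1 with a Gaussian density, then normalize and rescale. Let $\Phi$ be uniform on $[0,2\pi)$ and independent of the noises.

LEMMA 7.1. *Let $b(x)=b_0(mx)$ and $\sigma(x)=\sigma_0(mx)$, where $b_0,\sigma_0$ are $2\pi$-periodic, $|b_0|\le1$ and $1/2\le\sigma_0\le2$. Let $m=(C_1\ln n)^{1/\delta}$ with $C_1$ large enough. Then the stationary sample $(Z_0,\dots,Z_{n+1})$ is within $O(1/n)$, in total variation, of an i.i.d. sample of $b_0(\Phi)+\sigma_0(\Phi)\xi_1+\varepsilon_1$.*

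**Proof.** Extend the stationary chain to time $-1$, and let $\Phi_i=mX_i$ modulo $2\pi$. The pairs $(Z_i,\Phi_i)$ form a Markov chain whose transition depends only on $\Phi_{i-1}$.

Given $\Phi_{i-1}$, the variable $X_i$ has a density $g$ with $g^*$ supported in $[-2a,2a]$. Suppose $m\ge4a$. Then $\mathbb Ee^{ijmX_{-1}}=0$ for all integers $j\ne0$, so $\Phi_{-1}$ is uniform.

The $j$-th Fourier coefficient, in the phase, of the conditional law of $(Z_i,\Phi_i)$ is $q_j=f_\varepsilon*(ge^{ijm\cdot})$. Since $q_j^*(t)=f_\varepsilon^*(t)g^*(t+jm)$, **A4** gives

$$\sum_{j\ne0}\|q_j\|^2\le C\sum_{j\ne0}\ \sup_{|t|\ge|j|m/2}|f_\varepsilon^*(t)|^2\le Ce^{-cm^\delta}.$$

By Parseval's identity, this conditional law has a density whose squared $\mathbb L^2$ distance to that of $q_0\otimes\text{Uniform}$ is at most $Ce^{-cm^\delta}$. Use the Cauchy–Schwarz inequality on $|z|\le n$ and Chebyshev's inequality on $|z|>n$. The total variation distance is at most $C\sqrt n\,e^{-cm^\delta/2}+Cn^{-2}=O(n^{-2})$, uniformly in $\Phi_{i-1}$.

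Replacing all $n+2$ transitions by these product laws therefore costs $O(1/n)$. In the resulting chain the phases are i.i.d. uniform, and the $Z_i$ are i.i.d. with the stated law. $\square$

With this value of $m$, consider three pairs of models.

1. $b(x)=\pm m^{-s}\cos(mx)$ and $\sigma=1$.
2. $b=0$ and $\sigma^2(x)=1\pm m^{-r}\cos(mx)$.
3. In one model, $b(x)=m^{-s}\cos(mx)$ and $\sigma=1$. In the other, $b=0$, $\sigma^2=1+m^{-2s}/2$, and the innovations have the law of $(\xi_1+m^{-s}\cos\Phi)/\sigma$.

All of them belong to $\mathcal C(s,r,\Lambda)$ for large $\Lambda$ and $n$. Within each pair, both samples are within $O(1/n)$ of the same i.i.d. law. This follows from Lemma 7.1, except for the last model, whose sample has exactly that law.

The squared $\mathbb L^2(B)$ distance between the two functions $b$ is of order $m^{-2s}$ in pair 1. Between the two functions $\sigma^2$, it is of order $m^{-2r}$ in pair 2 and $m^{-4s}$ in pair 3. Assouad's lemma with $M=1$ proves (a).

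### 7.3. Lower bounds for ordinary smooth noise

*The hypotheses.* Fix an integer $J\ge\gamma$. Define the Thue–Morse signs $\varsigma_j=\pm1$ by

$$\sum_{0\le j<2^J}\varsigma_jz^j=\prod_{0\le k<J}(1-z^{2^k}).$$

Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$. Choose $M\asymp m$ disjoint intervals $[x_k,x_k+2^J/m]$ in $B$. For $w\in\{-1,1\}^M$ and $0<\epsilon\le1$, let

$$\vartheta_w(x)=\epsilon\sum_{k\le M}w_k\sum_{j<2^J}\varsigma_j\,\chi(m(x-x_k)-j).$$

Let the $\zeta_i'$ be $\mathcal N(0,1/2)$, with density $\varphi$. Let the $\zeta_i$ be rescaled Student variables with five degrees of freedom, so that their density is of order $(1+|x|)^{-6}$. All these variables are independent. We use two families:

- for $b$: $b=\vartheta_w$, $\sigma=1$, $\xi_i=\zeta_i+\zeta_i'$, with $\epsilon=c_0m^{-s}$ and $m=n^{1/(2s+2\gamma+1)}$;
- for $\sigma^2$: $b=0$, $\sigma=e^{\vartheta_w}$, $\xi_i=\zeta_ie^{\zeta_i'}$, with $r$ in place of $s$.

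In each case the scale of $\zeta_i$ is chosen so that $\mathbb E\xi_i^2=1$. For $c_0\le1$, these models belong to $\mathcal C(s,r,\Lambda)$ if $\Lambda$ is large.

*A larger experiment.* Put $W_i=\vartheta_w(X_i)+\zeta_{i+1}'$. Then $X_{i+1}$ equals $W_i+\zeta_{i+1}$ in the first family and $e^{W_i}\zeta_{i+1}$ in the second. Its density $k_v$ given $W_i=v$ does not depend on $w$. It satisfies $k_v(x)\ge ce^{-C|v|}(1+|x|)^{-6}$, and each of its derivatives is bounded by $Ce^{C|v|}$.

The pairs $(Z_i,W_i)$ form a Markov chain with transition density

$$q_w(z,y\mid v)=\int f_\varepsilon(z-x)k_v(x)\varphi(y-\vartheta_w(x))\,dx.$$

Restricting $z-x$ to a bounded set of positive $f_\varepsilon$-mass shows that

$$q_w(z,y\mid v)\ge ce^{-C|v|}(1+|z|)^{-6}\inf_{|t|\le1}\varphi(y-t).$$

*One transition.* Let $w$ and $w'$ differ only in coordinate $k$, and put $F_y=\varphi(y-\epsilon\chi)-\varphi(y+\epsilon\chi)$. Then

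$$\Delta_y(x):=\varphi(y-\vartheta_w(x))-\varphi(y-\vartheta_{w'}(x))=w_k\sum_j\varsigma_jF_y(m(x-x_k)-j).$$

The product formula and $J\ge\gamma$ give $|\Delta_y^*(t)|\le Cm^{-1}|t/m|^\gamma|F_y^*(t/m)|$. Writing $\|h\|_{-\gamma}^2=\int(1+|t|)^{-2\gamma}|h^*(t)|^2dt$, we obtain

$$\|\Delta_y\|_{-\gamma}^2\le Cm^{-2\gamma-1}\|F_y\|^2\le C\epsilon^2m^{-2\gamma-1}\sup_{|t|\le1}\varphi'(y-t)^2.$$

Multiplication by a function $h$ has norm at most $C\int(1+|t|)^\gamma|h^*(t)|dt$ for $\|\cdot\|_{-\gamma}$. This follows from Young's inequality and $1+|t|\le(1+|t'|)(1+|t-t'|)$. Apply it to $x^jk_v(x)$ times a smooth compactly supported cut-off equal to 1 on $B$. By Parseval's identity, Leibniz's rule and the derivative condition on $f_\varepsilon^*$,

$$\int(1+|z|)^6\,|f_\varepsilon*(k_v\Delta_y)|^2dz\le C\sum_{j\le3}\|x^jk_v\Delta_y\|_{-\gamma}^2\le Ce^{C|v|}\|\Delta_y\|_{-\gamma}^2.$$

The ratio $\sup_{|t|\le1}\varphi'(y-t)^2/\inf_{|t|\le1}\varphi(y-t)$ is integrable in $y$. Hence

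$$\iint\frac{(q_w-q_{w'})^2}{q_{w'}}\,dz\,dy\le Ce^{C|v|}\epsilon^2m^{-2\gamma-1}.$$

*Conclusion.* Start the chain from $W_{-1}=0$. Since $|\vartheta_w|\le1$, the expectations $\mathbb Ee^{C|W_i|}$ are uniformly bounded. By the chain rule, the Kullback divergence between the two laws of $(Z_i,W_i)_{0\le i\le2n+1}$ is at most $Cn\epsilon^2m^{-2\gamma-1}=Cc_0^2$.

By the Doeblin condition, $(Z_n,\dots,Z_{2n+1})$ is within $(1-|B_1|/\Lambda)^n$ of the stationary sample in total variation. For small $c_0$ and large $n$, Pinsker's inequality then shows that the stationary samples under $w$ and $w'$ are at distance at most $1/2$.

On each of the $M$ intervals, the two versions of the target are at squared distance at least $c\epsilon^2/m$. Assouad's lemma gives the lower bound $c\epsilon^2$, which is of order $\phi_n(s)$ for $b$ and $\phi_n(r)$ for $\sigma^2$. $\square$

## 8. Appendix

**Freedman's (1975) inequality.** If real martingale differences $\zeta_k$ satisfy $|\zeta_k|\le a$ and their conditional variances sum to at most $w$, then for $x>0$

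$$\mathbb P\Big(\max_j\sum_{k\le j}\zeta_k\ge x\Big)\le\exp\Big(-\frac{x^2}{2(w+ax)}\Big).\tag{14}$$

The next lemma belongs to a known family of inequalities involving the trace and the operator norm of the conditional covariance; see Janz (2026). We include a short proof of the form used above.

LEMMA 8.1. *Let $(D_k)$ be a finite martingale difference sequence in a real separable Hilbert space, and let $\mathbb E_k$ denote conditioning on the past of $D_k$. Suppose that $\|D_k\|\le a$ and $\sum\mathbb E_k\|D_k\|^2\le H^2$. Suppose also that $\mathbb E_k\langle h,D_k\rangle^2\le v_k\|h\|^2$ for all $h$, with $\sum v_k\le v$. Then for $z\ge\max(2H,a)$,*

$$\mathbb P\Big(\Big\|\sum_kD_k\Big\|\ge z\Big)\le\exp\Big(-\frac{z^2}{30v+10az}\Big).$$

**Proof.** Let $\Sigma_k$ be the partial sums and $T$ the first $k$ with $\|\Sigma_k\|\ge z$. The variables

$$\zeta_k=\mathbf 1_{\{k\le T\}}\big(2\langle\Sigma_{k-1},D_k\rangle+\|D_k\|^2-\mathbb E_k\|D_k\|^2\big)$$

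are martingale differences bounded by $3az$. Their conditional variances sum to at most $8z^2v+2a^2H^2\le8z^2v+az^3/2$. If $T$ is finite, then $\sum\zeta_k\ge\|\Sigma_T\|^2-H^2\ge3z^2/4$. By (14), this has probability at most $\exp(-9z^2/(256v+88az))$. $\square$

**Mixing.** Let $(X_i)$ be stationary with $\sum k^2\beta(k)<\infty$. Viennet (1997) gives a function $\mathfrak b\ge0$ with $\mathbb E\mathfrak b^3(X_0)\le3\sum_{k\ge0}(k+1)^2\beta(k)$ such that, for $g(X_0)\in\mathbb L^3$,

$$\mathrm{Var}\sum_{i=1}^ng(X_i)\le4n\,\mathbb E(\mathfrak bg^2)(X_0)\le Cn\,\big(\mathbb E|g(X_0)|^3\big)^{2/3}.\tag{15}$$

The second step is Hölder's inequality. Next, cut a stationary sequence into consecutive blocks of length $q$. By Berbee (1979), the odd blocks can be replaced by independent blocks with the same laws, each differing from the original with probability at most $\beta(q)$. The same holds for the even blocks.

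**Ratio limit theorem** (Meyn and Tweedie, 1993, Theorem 17.3.2). Let $(\Theta_i)$ be Harris recurrent with invariant measure $\nu$, and let $g,h\in\mathbb L^1(\nu)$ with $\nu(h)\ne0$. For any initial law, $\sum_{i\le n}g(\Theta_i)/\sum_{i\le n}h(\Theta_i)\to\nu(g)/\nu(h)$ almost surely.

**Assouad's lemma** (see Tsybakov, 2009, Section 2.7.2). Consider models indexed by $w\in\{-1,1\}^M$ and disjoint intervals $I_1,\dots,I_M\subset B$. Suppose that the target on $I_k$ depends only on $w_k$, and that its two versions are at squared $\mathbb L^2(I_k)$ distance at least $D$. If models differing in one coordinate are within $1/2$ in total variation, then every estimator has maximal risk at least $MD/16$.
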